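# A SHORT PROOF OF THE PARETO FRONTIER FOR RELAXED COUNTERFACTUAL FAIRNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Making a predictor counterfactually fair can cost accuracy. A recent paper determines the best predictor that retains a fraction $\epsilon$ of the Bayes predictor's counterfactual gap, treating squared loss and cross-entropy loss separately. We prove both results with one short argument. Two feasible pairs of predictions differ by a common shift, so a pair whose variance-weighted residual has mean zero beats every other pair. Such a pair is found by shrinking the two Bayes predictions toward a point between them. The proof uses only $\log t<t-1$ for $t\ne1$ and the intermediate value theorem. It also shows that the cross-entropy optimum has the same shrinkage form as the squared-loss optimum, which shortens the analysis of estimated predictors.

## 1 INTRODUCTION

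When a prediction affects a person's access to care, credit or work, one may ask whether it would have changed had only their sensitive attribute been different. Counterfactual fairness (CF), due to Kusner et al. (2017), requires that it would not. Zhou et al. (2024) found the most accurate predictor under exact CF. Anonymous (2026), which we call the source paper, allows a fraction $\epsilon\in[0,1]$ of the Bayes gap to remain. Its main result, consisting of its Proposition 3.1 and Theorems 3.2 and 3.3, identifies the optimal predictor and its excess risk at every $\epsilon$.

Each loss has close precedents. Under squared loss, interpolation between the fair and Bayes predictors appears for demographic parity in Chzhen & Schreuder (2022), for mean parity in Wei et al. (2023), and for an optimal-transport formulation of CF in Generali Lince et al. (2026). Wei et al. treat the relaxed class as a translate of the fair class, as we do. The shortest argument we know is the splitting of a two-group squared error into a mean term and a gap term, used by Wang et al. (2026).

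Under cross-entropy, the problem for one individual is maximum likelihood for two proportions with a prescribed difference (Miettinen & Nurminen, 1985). The closest treatment we know is Turner & Grünwald (2023, Theorem 2 and equation (11)). They show that a unique interior minimizer exists and then differentiate, obtaining an equation that includes the source paper's as a special case.

These cross-entropy arguments pass from a minimizer to an equation. We go in the opposite direction: we exhibit a solution of the equation and compare it directly with each competitor. The comparison is classical, being the likelihood-ratio certificate of log-optimality (Bell & Cover, 1980; Li, 1999; Larsson et al., 2024). Writing both losses through a residual divided by a variance function comes from quasi-likelihood (Wedderburn, 1974). Our proofs invoke none of these results.

This note contributes the following:

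- One proof of the full characterization for both losses (Appendix A.1), with no differentiation and no analysis at the boundary of $(0,1)$.
- A shrinkage form of the optimal predictor that is valid under cross-entropy as well as squared loss.
- As by-products, optimality under the inequality constraint and short proofs of the source paper's four estimation bounds.

## 2 SETUP

We use the source paper's model. The sensitive attribute is $A\in\{0,1\}$, with $\pi:=\mathbb P(A=1)\in(0,1)$. The latent state is $U$, the covariates are $X=x_A(U)$, and the target is $Y$.

**Assumption 1.** *The attribute $A$ is independent of $U$, and each map $u\mapsto x_a(u)$ has a measurable inverse.*

Specifying a predictor $\phi(x,a)$ is therefore the same as specifying the two functions $\phi_a(u):=\phi(x_a(u),a)$. Its counterfactual gap is $\Delta_\phi:=\phi_1-\phi_0$.

**Losses and risk.** Each task has a loss $\ell$, an interval $I$ of allowed predictions, and a positive function $v$ on $I$:

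| Task | Loss | $I$ | $v(q)$ |
|---|---|---|---|
| Regression | $\ell_2(q,y)=(q-y)^2$ | $\mathbb R$ | $1/2$ |
| Classification, $y\in\{0,1\}$ | $\ell_{\rm CE}(q,y)=-y\log q-(1-y)\log(1-q)$ | $(0,1)$ | $q(1-q)$ |

The risk is $R_\ell(\phi):=\mathbb E[\ell(\phi(X,A),Y)]$. The Bayes predictor $\phi^\star$ has values $\mu_a(u):=\mathbb E[Y\mid U=u,A=a]$ and gap $\delta:=\mu_1-\mu_0$. As in the source paper, $\mu_a(u)\in I$. The conditional and overall Bayes risks are taken to be finite, so that the minimization and the excess risk make sense.

Write $\mathbb E_u$ for expectation given $U=u$. We omit the argument $u$ when it is fixed. Under $\mathbb E_u$, the attribute $A$ is Bernoulli$(\pi)$ by independence, and $Y$ has mean $\mu_A$ given $A$.

**Relaxed fairness.** Fix $\epsilon\in[0,1]$. The constraint is $\Delta_\phi(U)=\epsilon\delta(U)$ almost surely. For a given $u$, call $(z_0,z_1)\in I^2$ *feasible* if $z_1-z_0=\epsilon\delta$. The pointwise problem is

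$$\text{minimize }\ \mathbb E_u[\ell(z_A,Y)]\ \text{ over feasible }(z_0,z_1).\tag{1}$$

## 3 OPTIMAL PREDICTORS UNDER RELAXED FAIRNESS

One statement covers both tasks.

**Theorem 3.1.** *For either loss, each $\epsilon\in[0,1]$ and each $u$, the equation*

$$(1-\pi)\frac{q-\mu_0}{v(q)}+\pi\frac{q+\epsilon\delta-\mu_1}{v(q+\epsilon\delta)}=0,\qquad q,\ q+\epsilon\delta\in I,\tag{2}$$

*has exactly one solution $q_\epsilon$. The pair $(\phi_0^\epsilon,\phi_1^\epsilon):=(q_\epsilon,q_\epsilon+\epsilon\delta)$ is the unique minimizer of (1). For some $m$ between $\mu_0$ and $\mu_1$,*

$$\phi^\epsilon_a=\epsilon\mu_a+(1-\epsilon)m,\qquad \mathbb E_u\!\left[\frac{m-\mu_A}{v(\phi_A^\epsilon)}\right]=0.\tag{3}$$

*The resulting predictor $\phi^\epsilon$ has the least risk among all predictors with $\Delta_\phi(U)=\epsilon\delta(U)$ almost surely.*

Thus both Bayes predictions move a fraction $1-\epsilon$ of the way to a common center $m$. The loss affects only the position of that center.

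### 3.1 REGRESSION: SQUARED LOSS

Here $v$ is constant, so the center is $\bar\mu:=(1-\pi)\mu_0+\pi\mu_1$. This gives Theorem 3.2 of the source paper.

**Corollary 3.2.** *Under squared loss, $\phi_0^\epsilon=\bar\mu-\pi\epsilon\delta$ and $\phi_1^\epsilon=\bar\mu+(1-\pi)\epsilon\delta$. Moreover,*

$$R_{\ell_2}(\phi^\epsilon)-R_{\ell_2}(\phi^\star)=\pi(1-\pi)(1-\epsilon)^2\,\mathbb E[\delta(U)^2].$$

Since this center does not depend on $\epsilon$, formula (3) is the linear interpolation between the exactly fair predictor and the Bayes predictor.

### 3.2 CLASSIFICATION: CROSS-ENTROPY LOSS

Taking $v(q)=q(1-q)$ gives Theorem 3.3 of the source paper.

**Corollary 3.3.** *Under cross-entropy, the unique minimizer of (1) is $(q_\epsilon,q_\epsilon+\epsilon\delta)$, where $q_\epsilon$ is the unique solution of (2) with $v(q)=q(1-q)$. Moreover,*

$$R_{\ell_{\rm CE}}(\phi^\epsilon)-R_{\ell_{\rm CE}}(\phi^\star)=\mathbb E_U\Big[(1-\pi)D_{\rm KL}\big({\rm Ber}(\mu_0)\,\|\,{\rm Ber}(\phi_0^\epsilon)\big)+\pi D_{\rm KL}\big({\rm Ber}(\mu_1)\,\|\,{\rm Ber}(\phi_1^\epsilon)\big)\Big].$$

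By (3), the center is again an average of $\mu_0$ and $\mu_1$. Each group's weight is now proportional to its probability divided by the Bernoulli variance of its optimal prediction.

The condition $q+\epsilon\delta\in(0,1)$ is implicit in the source paper's theorem and explicit in its Section 4. It cannot be dropped: if $\epsilon\delta>0$, the left side of (2) runs from $-\infty$ to $+\infty$ on $(1-\epsilon\delta,1)$, so it has an infeasible root there.

### 3.3 THE INEQUALITY CONSTRAINT

The source paper begins with an upper bound on the gap and passes to equality by an informal argument. The comparison that proves Theorem 3.1 also justifies this step.

**Proposition 3.4.** *For either loss, $\phi^\epsilon$ has the least risk among all predictors with $|\Delta_\phi(U)|\le\epsilon|\delta(U)|$ almost surely.*

## 4 ESTIMATED PREDICTORS

This section is an application of (3) and is not needed for the main result. Let $\hat\mu$ estimate $\mu:=\phi^\star$, and let $\hat G$ estimate the counterfactual map $G^\star(x_a(u),a,1-a):=x_{1-a}(u)$. At an observation $(x,a)$, put

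$$\hat\mu_a:=\hat\mu(x,a),\qquad \hat\mu_{1-a}:=\hat\mu\big(\hat G(x,a,1-a),1-a\big).$$

The plug-in predictor $\hat\phi^\epsilon$ solves (2) with these inputs and returns coordinate $a$ of the resulting pair.

**Proposition 4.1.** *Suppose each $\mu(\cdot,a)$ is $L$-Lipschitz, and that $\|\hat G-G^\star\|\le\eta_G$ and $|\hat\mu-\mu|\le\eta_\phi$ uniformly.*

*(i) Under squared loss, with $B:=|\delta(U)|+L\eta_G$,*

$$R_{\ell_2}(\hat\phi^\epsilon)-R_{\ell_2}(\phi^\star)\le\pi(1-\pi)\Big\{(1-\epsilon)^2\mathbb E[B^2]+4(1-\epsilon)\eta_\phi\mathbb E[B]\Big\}+\eta_\phi^2.$$

*(ii) Under cross-entropy, suppose the true and estimated probabilities lie in $[\rho,1-\rho]$, where $0<\rho<1/2$. With $r:=\rho(1-\rho)$ and $\eta:=\eta_\phi+(1-\epsilon)L\eta_G$,*

$$R_{\ell_{\rm CE}}(\hat\phi^\epsilon)-R_{\ell_{\rm CE}}(\phi^\epsilon)\le4r^{-5}\,\eta\,\big\{\eta+(1-\epsilon)\mathbb E|\delta(U)|\big\}.$$

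Expanding these bounds gives Propositions 5.2 and 5.4 of the source paper, the latter with $C_\rho=8r^{-5}$. Setting $\eta_\phi=0$ gives its Propositions 5.1 and 5.3.

## 5 DISCUSSION

The source paper solves two optimization problems. For squared loss, it minimizes a quadratic and then checks the interpolation formula in each coordinate. For cross-entropy, it computes two derivatives, deduces strict convexity, and uses attainment of the minimum in the interior. That last fact is asserted there, and supplying it takes a further argument at the boundary. Turner & Grünwald (2023) also establish an interior minimizer before deriving the equation.

In our proof, one strict inequality gives optimality, uniqueness of the minimizer and uniqueness of the root. One substitution gives feasibility, existence and the shrinkage form. The substitution also yields $|\phi_a^\epsilon-\mu_a|\le(1-\epsilon)|\delta|$, which the source paper's cross-entropy stability analysis uses without proof.

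The ingredients are standard: inequality (5) below is the tangent-line inequality, checked by algebra. For squared loss alone, the identity in Wang et al. (2026) is as short as our argument. The simplification lies in the cross-entropy case and in no longer needing a separate proof for regression.

## AI USE STATEMENT

An AI model wrote this note, including its proofs. The proofs have not been checked in a proof assistant.

## A PROOFS

### A.1 Proof of Theorem 3.1

**A solution of (2) beats every other feasible pair.** Let $p,p+c\in I$ and $s:=(p-y)/v(p)$. Then

$$\ell_2(p+c,y)-\ell_2(p,y)=cs+c^2,\qquad \ell_{\rm CE}(p+c,y)-\ell_{\rm CE}(p,y)=-\log(1-cs).\tag{4}$$

The second identity holds because $1-cs$ equals $(p+c)/p$ for $y=1$ and $(1-p-c)/(1-p)$ for $y=0$. Since $\log t<t-1$ for positive $t\ne1$, both losses satisfy

$$\ell(p+c,y)-\ell(p,y)\ \ge\ c\,\frac{p-y}{v(p)},\qquad\text{strictly if }c\ne0.\tag{5}$$

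Suppose $q$ solves (2), and put $(p_0,p_1)=(q,q+\epsilon\delta)$. Every other feasible pair is $(p_0+c,p_1+c)$ with $c\neq0$, and

$$\mathbb E_u[\ell(p_A+c,Y)]-\mathbb E_u[\ell(p_A,Y)]\ >\ c\,\mathbb E_u\!\left[\frac{p_A-Y}{v(p_A)}\right]=0,$$

because the last expectation is the left side of (2). So $(p_0,p_1)$ is the unique minimizer of (1). In particular, (2) has at most one solution.

**A solution exists.** For $m$ between $\mu_0$ and $\mu_1$, the pair $p_a=\epsilon\mu_a+(1-\epsilon)m$ is feasible. At this pair, the left side of (2) equals $(1-\epsilon)K(m)$, where

$$K(m):=\mathbb E_u\!\left[\frac{m-\mu_A}{v\big(\epsilon\mu_A+(1-\epsilon)m\big)}\right].$$

This function is continuous, nonpositive at $\min(\mu_0,\mu_1)$ and nonnegative at $\max(\mu_0,\mu_1)$. It therefore has a zero, which gives a solution of (2) satisfying (3).

**Integration over $U$.** Bisection produces such a zero as a limit of measurable functions of $(\mu_0,\mu_1)$, so $\phi^\epsilon$ is measurable. Any predictor $\phi$ obeying the constraint is feasible at almost every $u$, and there $\mathbb E_u[\ell(\phi_A,Y)]\ge\mathbb E_u[\ell(\phi^\epsilon_A,Y)]$. Integrating gives $R_\ell(\phi)\ge R_\ell(\phi^\epsilon)$. ∎

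### A.2 Proof of Corollaries 3.2 and 3.3

For squared loss, (3) gives $m=\bar\mu$. Since $\mu_a-\bar\mu=(a-\pi)\delta$,

$$\phi^\epsilon_a=\bar\mu+\epsilon(a-\pi)\delta,\qquad \phi_a^\epsilon-\mu_a=(1-\epsilon)(\pi-a)\delta.$$

Apply (4) with $p=\mu_A$ and $c=\phi_A^\epsilon-\mu_A$. The term $cs$ has mean zero given $(U,A)$, and $\mathbb E_u[c^2]=(1-\epsilon)^2\pi(1-\pi)\delta^2$. Averaging over $U$ proves Corollary 3.2.

For cross-entropy, the excess loss given $U=u$ and $A=a$ has mean

$$\mu_a\log\frac{\mu_a}{\phi_a^\epsilon}+(1-\mu_a)\log\frac{1-\mu_a}{1-\phi_a^\epsilon},$$

which is $D_{\rm KL}({\rm Ber}(\mu_a)\,\|\,{\rm Ber}(\phi^\epsilon_a))$ by definition. Averaging over $(U,A)$ proves Corollary 3.3. ∎

This completes the proof of the source paper's main result. The remaining proofs concern the by-products.

### A.3 Proof of Proposition 3.4

By (3), $\phi_0^\epsilon$ lies between $\mu_0$ and $\mu_1$. At the solution, the two summands of (2) are therefore $\kappa\delta$ and $-\kappa\delta$ for some $\kappa\ge0$. If $(z_0,z_1)\in I^2$ and $|z_1-z_0|\le\epsilon|\delta|$, then (5) gives

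$$\mathbb E_u[\ell(z_A,Y)-\ell(\phi_A^\epsilon,Y)]\ \ge\ \kappa\delta\big\{(z_0-\phi_0^\epsilon)-(z_1-\phi_1^\epsilon)\big\}=\kappa\big\{\epsilon\delta^2-\delta(z_1-z_0)\big\}\ \ge\ 0.$$

Take $z_a=\phi_a(u)$ and integrate over $u$. ∎

### A.4 Proof of Proposition 4.1

Fix $u$ and the observed attribute $a$, and let $\hat p$ be the plug-in prediction. Put $w_0=1-\pi$ and $w_1=\pi$. The hypotheses give

$$|\hat\mu_a-\mu_a|\le\eta_\phi,\qquad|\hat\mu_{1-a}-\mu_{1-a}|\le\eta_\phi+L\eta_G.$$

By (3), $\hat p=\epsilon\hat\mu_a+(1-\epsilon)\hat m$. Here $\hat m$ lies between $\hat\mu_0$ and $\hat\mu_1$ and is a zero of $\hat K$, the function $K$ formed from these estimates.

(i) In this case $\hat m=w_0\hat\mu_0+w_1\hat\mu_1$, so $|\hat p-\mu_a|\le\eta_\phi+(1-\epsilon)w_{1-a}B$. As in A.2, the excess risk is the mean of $(\hat p-\mu_a)^2$. Square the bound and average, using

$$\sum_aw_aw_{1-a}^2=\pi(1-\pi),\qquad \sum_aw_aw_{1-a}=2\pi(1-\pi).$$

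(ii) For $(b,t)\in[\rho,1-\rho]^2$, put $p=\epsilon t+(1-\epsilon)b$ and $k(b,t)=(b-t)/v(p)$. Then $K(b)=\sum_jw_jk(b,\mu_j)$ and $v(p)\ge r$. Direct calculation gives

$$\partial_bk=\frac t{p^2}+\frac{1-t}{(1-p)^2}\ge1,\qquad|\partial_tk|=\left|\frac1{v(p)}+\frac{\epsilon(b-t)(1-2p)}{v(p)^2}\right|\le C:=\frac2{r^2}.$$

The first of these bounds also appears in the source paper's Lemma 1. Since $K(m)=\hat K(\hat m)=0$,

$$|\hat m-m|\le|K(\hat m)|=|K(\hat m)-\hat K(\hat m)|\le C(\eta_\phi+L\eta_G).$$

Hence $d:=\hat p-\phi_a^\epsilon$ satisfies $|d|\le\epsilon\eta_\phi+(1-\epsilon)C(\eta_\phi+L\eta_G)\le C\eta$. Also, (3) gives $|\phi^\epsilon_a-\mu_a|\le(1-\epsilon)|\delta|$. Applying (5) at $\hat p$ with $c=-d$ yields

$$\mathbb E\big[\ell_{\rm CE}(\hat p,Y)-\ell_{\rm CE}(\phi_a^\epsilon,Y)\mid U=u,A=a\big]\le\frac{d(\hat p-\mu_a)}{v(\hat p)}\le\frac{|d|\{|d|+(1-\epsilon)|\delta|\}}r\le\frac{C^2}{r}\,\eta\{\eta+(1-\epsilon)|\delta|\}.$$

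Since $C^2/r=4r^{-5}$, averaging over $(U,A)$ finishes the proof. ∎
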